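\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}_{\phi,P}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tolaw}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toprob}{\overset{P}{\longrightarrow}}

\begin{document}

\title{\textbf{Asymptotic distribution of pseudo minimum phi-divergence estimators for multinomial logistic regression: a corrected theorem with a short proof}}
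\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the theorem of Castilla, Mart\'{\i}n and Pardo (2016a) that every pseudo minimum phi-divergence estimator in clustered multinomial logistic regression has the normal limit of the pseudo maximum likelihood estimator as the number of clusters grows. The theorem is false as stated: in a closed-form example the Cressie-Read estimator converges to $\beta_0/(1+\lambda)$. We prove that it holds for all regular designs if and only if the divergence is a multiple of the Kullback-Leibler divergence. The stated limit is recovered for every divergence when the covariates take finitely many values and clusters with equal covariates are pooled. Without pooling, the normal approximation is recovered for smooth divergences and large clusters, under a sharp rate condition. The proofs are short and rest on one identity and one monotonicity lemma.
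\end{abstract}

\section{Introduction\label{sec1}}

In multinomial logistic regression, a unit with covariates $\bx\in\mathbb{R}^k$ falls in category $s$ with probability
\begin{equation}
\pi_s(\bb)=\frac{\exp\{\bx^T\bb_s\}}{\sum_{l=1}^{d+1}\exp\{\bx^T\bb_l\}},\qquad s=1,\dots,d+1,\label{model}
\end{equation}
where $\bb=(\bb_1^T,\dots,\bb_d^T)^T\in\mathbb{R}^{dk}$ is unknown and $\bb_{d+1}=\boldsymbol{0}$. For a table with a fixed number of cells and growing counts, minimum phi-divergence and maximum likelihood estimators agree to first order. See Birch (1964) for maximum likelihood, Morales, Pardo and Vajda (1995) for general divergences, and Pardo, Pardo and Pardo (2005) for logistic regression.

For survey data, Binder (1983) obtained the normal limit, with sandwich covariance, of the pseudo maximum likelihood estimator. Castilla, Mart\'{\i}n and Pardo (2016b) treated phi-divergences for a binary response and a fixed number of domains. Theorem 4 of Castilla, Mart\'{\i}n and Pardo (2016a), henceforth CMP, asserts Binder's limit for every phi-divergence when each cluster has its own cells and the number of clusters tends to infinity. Castilla and Chocano (2021, Theorem 2.6) restate it and base Wald-type tests on it, referring for the proof to the journal version, Castilla, Mart\'{\i}n and Pardo (2018). We have examined only the arXiv version, and we follow its numbering.

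This paper does not prove that theorem as printed, because it is false. With a binary response, an intercept only and clusters of size one, the minimum chi-square estimator is exactly half the maximum likelihood estimator. We determine instead the divergences for which the theorem is true, and give conditions under which the others can be used. The proofs concern global minimizers and do not assume their existence or consistency. They need no implicit function theorem and no second derivative of $\phi$ away from $1$. Nothing from CMP is used beyond definitions, and no general theorem on estimators is invoked.

Several ideas are borrowed. The Kullback-Leibler case is classical, and our treatment is a form of the convexity argument expounded by Hjort and Pollard (1993), with a comparison of Hessians like that of Bach (2010). Localization through a quadratic lower bound on the divergence goes back to Birch (1964). The function $r$ below is the nonlinear part of the residual adjustment function of Lindsay (1994). The characterization in Theorem \ref{Th1} is a statistical counterpart of two known facts: smooth losses minimized by the mean are Bregman divergences (Banerjee, Guo and Wang, 2005), and a phi-divergence that is a Bregman divergence is a multiple of Kullback-Leibler (Jiao et al., 2014, Theorem 5). Finally, the factor $1/(1+\lambda)$ for single observations is familiar in classification; see Friedman, Hastie and Tibshirani (2000) and Sypherd et al.\ (2019).

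Section \ref{sec2} fixes the notation and states the assertion of CMP. Section \ref{sec3} contains the corrected results and their proofs. The counterexample is worked out in Section \ref{sec4}, which can be read directly after Section \ref{sec2}, and Section \ref{sec5} concludes.

\section{Multinomial logistic regression model for clustered samples\label{sec2}}

We number the clusters of all strata consecutively, $i=1,\dots,n$. Cluster $i$ has size $m_i$, weight $w_i>0$ and covariates $\bx_i$. These are nonrandom and may depend on $n$. Its vector of counts is $\widehat{\boldsymbol{Y}}_i$, and $\bpi_i(\bb)$ is the probability vector (\ref{model}) at $\bx_i$. With $\bb_0$ the true parameter, put
\[
a_i=\frac{w_im_i}{n},\qquad \bp_i=\frac{\widehat{\boldsymbol{Y}}_i}{m_i},\qquad \bpi_i^0=\bpi_i(\bb_0).
\]
A star deletes the last component of a vector, and $\boldsymbol{\Delta}(\bp)=\mathrm{diag}(\bp)-\bp\bp^T$.

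Let $\Phi$ be the class of convex functions $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. In particular $\phi'$ exists near $1$. We set $\phi(0)=\phi(0+)$, which may be infinite. The class contains the Cressie-Read functions and the Kullback-Leibler function,
\[
\phi_\lambda(x)=\frac{x^{\lambda+1}-x-\lambda(x-1)}{\lambda(1+\lambda)}\quad(\lambda\neq-1,0),\qquad \phi_0(x)=x\log x-x+1 .
\]

\begin{definition}
The pseudo minimum phi-divergence estimator $\hb$ is a minimizer over $\mathbb{R}^{dk}$ of
\begin{equation}
D_\phi(\bb)=\sum_i a_i\sum_{s=1}^{d+1}\pi_{is}(\bb)\,\phi\left(\frac{p_{is}}{\pi_{is}(\bb)}\right).\label{D}
\end{equation}
For $\phi=\phi_0$ it is the pseudo maximum likelihood estimator $\widehat{\bb}_P$.
\end{definition}

Up to a positive constant factor, (\ref{D}) is criterion (14) of CMP. A limit statement about $\hb$ will mean that a minimizer exists with probability tending to one and that the statement holds for any measurable choice of it. Let
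\[
\bH_n(\bb)=\sum_i a_i\boldsymbol{\Delta}(\bpi_i^\ast(\bb))\otimes\bx_i\bx_i^T,\qquad
\bG_n=\frac1n\sum_i w_i^2\,\boldsymbol{V}[\widehat{\boldsymbol{Y}}_i^\ast]\otimes\bx_i\bx_i^T,
\]
where $\boldsymbol{V}$ denotes the covariance matrix. CMP leave their regularity conditions implicit. We use the following ones.

\begin{definition}
A design is regular if
\begin{description}
\item[(A1)] the $\bp_i$ are independent and $\E[\bp_i]=\bpi_i^0$;
\item[(A2)] $\bH_n(\bb_0)\to\bH$, which is positive definite, and $\bG_n\to\bG$;
\item[(A3)] $\max_i(1+w_im_i)\|\bx_i\|=o(\sqrt n)$.
\end{description}
\end{definition}

Dependence within a cluster is unrestricted, and (A3) allows unbounded covariates, such as the Gaussian ones simulated in CMP. Theorem 4 of CMP asserts that, for every $\phi\in\Phi$,
\begin{equation}
\sqrt n(\hb-\bb_0)\tolaw\mathcal{N}(\boldsymbol{0},\bH^{-1}\bG\bH^{-1})\qquad(n\to\infty).\label{claim}
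\end{equation}
Its hypothesis that the proportions of clusters in the strata converge serves only to write $\bH$ and $\bG$ as averages over strata, and we shall not need it.

\section{Pseudo minimum phi-divergence estimator: corrected asymptotic distribution\label{sec3}}

Rescaling $\phi$ does not change the estimator, so in the proofs we take $\phi''(1)=1$. Where $\phi'$ exists, define
\[
r(x)=x\phi'(x)-\phi(x)-(x-1).
\]
By Taylor's formula $r(x)=o(|x-1|)$ as $x\to1$, and $r(x)=O((x-1)^2)$ if $\phi'''(1)$ exists. With $\boldsymbol{e}_s$ the $s$-th unit vector of $\mathbb{R}^{d+1}$,
\begin{equation}
-\frac{\partial}{\partial q}\Big[q\,\phi\Big(\frac pq\Big)\Big]=\frac{p-q}{q}+r\Big(\frac pq\Big),\qquad
\nabla\pi_{is}=\pi_{is}\,(\boldsymbol{e}_s-\bpi_i)^\ast\otimes\bx_i .\label{der}
\end{equation}
Since $\sum_s(p_{is}-\pi_{is})=0$, the chain rule gives
\begin{equation}
-\nabla D_\phi(\bb)=\bZ_n-\bM_n(\bb)+\bR_n(\bb)\label{id}
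\end{equation}
wherever $\phi$ is differentiable at all the ratios $p_{is}/\pi_{is}(\bb)$. Here
\begin{gather*}
\bZ_n=\sum_i a_i(\bp_i-\bpi_i^0)^\ast\otimes\bx_i,\qquad
\bM_n(\bb)=\sum_i a_i(\bpi_i(\bb)-\bpi_i^0)^\ast\otimes\bx_i,\\
\bR_n(\bb)=\sum_i a_i\sum_s r\Big(\frac{p_{is}}{\pi_{is}(\bb)}\Big)\nabla\pi_{is}(\bb).
\end{gather*}
For $\phi_0$ we have $r\equiv0$, and (\ref{id}) holds everywhere with $\bR_n=\boldsymbol{0}$. This includes empty cells, because $q\phi_0(0)=q$.

In a regular design $\sqrt n\bZ_n$ has covariance $\bG_n$, and its summands are independent, centered and uniformly $o(1)$. The Lindeberg-Feller theorem gives
\begin{equation}
\sqrt n\,\bZ_n\tolaw\mathcal{N}(\boldsymbol{0},\bG).\label{clt}
\end{equation}
It remains to invert $\bM_n$, which depends neither on the responses nor on $\phi$.

\begin{lemma}
\label{L}Suppose that $\bH_n(\bb_0)\to\bH$, with smallest eigenvalue $2\kappa>0$, and that $\max_i\|\bx_i\|=o(\sqrt n)$. For each $K>0$ and all large $n$,
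\begin{equation}
\bv^T\bM_n(\bb_0+t\bv)\geq\kappa\min\{t,K/\sqrt n\}\qquad\text{for all }t\geq0,\ \|\bv\|=1.\label{mono}
\end{equation}
Moreover, every random sequence $\widetilde{\bb}$ with $\bM_n(\widetilde{\bb})=O_p(n^{-1/2})$ satisfies
\begin{equation}
\widetilde{\bb}-\bb_0=(\bH^{-1}+o_p(1))\,\bM_n(\widetilde{\bb}).\label{inv}
\end{equation}
\end{lemma}

\begin{proof}
We have $\bM_n(\bb_0)=\boldsymbol{0}$, and the Jacobian of $\bM_n$ is $\bH_n$. Splitting $\bv$ into blocks as we did $\bb$, with $\bv_{d+1}=\boldsymbol{0}$, its quadratic form is a sum of variances,
\[
\bv^T\bH_n(\bb)\bv=\sum_i a_i\min_{c\in\mathbb{R}}\sum_s\pi_{is}(\bb)(\bx_i^T\bv_s-c)^2\geq0 .
\]
By (\ref{model}), $\pi_{is}(\bb)/\pi_{is}^0$ lies between $e^{-2\eta}$ and $e^{2\eta}$, where $\eta=\|\bb-\bb_0\|\max_i\|\bx_i\|$. Hence $e^{-2\eta}\bH_n(\bb_0)\preceq\bH_n(\bb)\preceq e^{2\eta}\bH_n(\bb_0)$, and $\bH_n(\bb)\to\bH$ uniformly on the ball $\|\bb-\bb_0\|\leq K/\sqrt n$. Integrating along a ray gives (\ref{mono}).

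The event $\|\bM_n(\widetilde{\bb})\|<\kappa K/\sqrt n$ has probability arbitrarily close to one for large $K$ and $n$. On it, (\ref{mono}) places $\widetilde{\bb}$ in the ball. Then $\bM_n(\widetilde{\bb})=\overline{\bH}(\widetilde{\bb}-\bb_0)$, where $\overline{\bH}=\bH+o(1)$ is the average of $\bH_n$ over the segment from $\bb_0$ to $\widetilde{\bb}$. This proves (\ref{inv}).
\end{proof}

The next theorem identifies the divergences for which the assertion of CMP is true.

\begin{theorem}
\label{Th1}For $\phi\in\Phi$ the following are equivalent:
\begin{description}
\item[(i)] $\phi$ is a positive multiple of $\phi_0$;
\item[(ii)] the limit (\ref{claim}) holds in every regular design;
\item[(iii)] $\hb$ is consistent in every regular design.
\end{description}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Here $\nabla D_\phi=\bM_n-\bZ_n$. On the event $\|\bZ_n\|<\kappa K/\sqrt n$, inequality (\ref{mono}) shows that $D_\phi$ increases along every ray from $\bb_0$ beyond distance $K/\sqrt n$. By (\ref{clt}), a minimizer therefore exists with probability tending to one. It solves $\bM_n(\hb)=\bZ_n$, so (\ref{inv}) and (\ref{clt}) give (\ref{claim}).

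(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). By convexity, $r$ is defined and continuous on the complement of a countable set $N$. Fix $\theta\in(0,1)$ such that $p/\theta$ and $(1-p)/(1-\theta)$ avoid $N$ for all rational $p\in(0,1)$. This excludes only countably many $\theta$. Take rationals $0<u<\theta<u'<1$ with a common denominator $m$. Consider the design with $d=k=1$, $x_i=w_i=1$, $m_i=m$, in which the $p_{i1}$ are independent, take the values $u$ and $u'$, and have mean $\pi_{i1}^0=\theta$. It is regular. In terms of $q=\pi_{i1}(\beta)$,
\[
D_\phi=\frac1n\sum_i\ell(p_{i1},q),\qquad \ell(p,q)=q\,\phi\Big(\frac pq\Big)+(1-q)\,\phi\Big(\frac{1-p}{1-q}\Big).
\]
The frequencies of $u$ and $u'$ converge, so consistency and the continuity of $\ell$ force $\theta$ to minimize $q\mapsto\E[\ell(p_{11},q)]$. By (\ref{der}), the vanishing of the derivative at $\theta$ reads $\E[g(p_{11})]=0$, where $g(p)=r(p/\theta)-r((1-p)/(1-\theta))$. That is,
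\[
\frac{g(u)}{u-\theta}=\frac{g(u')}{u'-\theta}.
\]
The right side tends to $0$ as $u'\downarrow\theta$, so $g(u)=0$. Thus $r(x)=r(y)$ for $(x,y)=(u/\theta,(1-u)/(1-\theta))$. These pairs are dense in $(0,1)\times(1,\infty)$, as the inverse map $\theta=(y-1)/(y-x)$, $u=x\theta$ shows. By continuity $r(x)=r(y)$ for all $x<1<y$ outside $N$. Letting either variable tend to $1$, we find that $r=0$ outside $N$, which means $(\phi(x)/x)'=(x-1)/x^2$ there. As $\phi(x)/x$ is locally Lipschitz and vanishes at $1$, integration gives $\phi=\phi_0$.
\end{proof}

\begin{remark}
The proof in CMP fails between its equations (23) and (24). Each cluster's term is expanded in $\bp_i-\bpi_i^0$, which does not tend to zero when clusters are added. The sum of the remainders is then treated as a remainder in the sum of the residuals. This discards $\bR_n(\bb_0)$, whose mean can stay away from zero.
\end{remark}

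For the other divergences an additional hypothesis is therefore unavoidable. The following result covers all of $\Phi$ when the residuals are small. Write
\[
e_n(\bb)^2=\sum_i a_i\|\bp_i-\bpi_i(\bb)\|^2,\qquad\varepsilon_n=e_n(\bb_0).
\]

\begin{theorem}
\label{Th2}Let $\phi\in\Phi$. Suppose that $\bH_n(\bb_0)$ tends to a positive definite $\bH$, that $\max_i\|\bx_i\|$ and $\sum_ia_i$ are bounded, and that
\begin{equation}
\max_i\|\bp_i-\bpi_i^0\|=o_p(1),\qquad\varepsilon_n=O_p(n^{-1/2}).\label{small}
\end{equation}
Then
\[
\hb-\bb_0=(\bH^{-1}+o_p(1))\,(\bZ_n+o_p(\varepsilon_n)).
\]
If $\phi'''(1)$ exists, $o_p(\varepsilon_n)$ can be replaced by $O_p(\varepsilon_n^2)$.
\end{theorem}

\begin{proof}
Below, $c$ and $C$ are positive constants that may change from line to line. We have $\phi(x)\geq c(x-1)^2$ near $1$, and then by convexity $\phi(x)\geq c|x-1|$ elsewhere. Hence $\phi(x)\geq c(x-1)^2/(x+1)$ for all $x\geq0$. This gives $q\phi(p/q)\geq c(p-q)^2/2$ for probabilities $p$ and $q>0$, and so $D_\phi(\bb)\geq c\,e_n(\bb)^2$ for all $\bb$.

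The $\pi_{is}^0$ are bounded away from zero and $\phi(x)\leq(x-1)^2$ near $1$. So by (\ref{small}), $D_\phi(\bb_0)\leq C\varepsilon_n^2$ with probability tending to one. On that event, every $\bb$ in $S=\{\bb:D_\phi(\bb)\leq D_\phi(\bb_0)\}$ satisfies
\begin{equation}
e_n(\bb)\leq C\varepsilon_n,\qquad\|\bM_n(\bb)\|\leq C(e_n(\bb)+\varepsilon_n)\leq C\varepsilon_n,\label{level}
\end{equation}
the second bound by the Cauchy-Schwarz inequality. By (\ref{mono}), $\sup_S\|\bb-\bb_0\|=O_p(n^{-1/2})$.

On the ball $\|\bb-\bb_0\|\leq n^{-1/4}$, the ratios $p_{is}/\pi_{is}(\bb)$ tend to $1$ in probability, uniformly in $i$, $s$ and $\bb$. With probability tending to one, then, $D_\phi$ is differentiable on this ball and $S$ lies in its interior. In that case the global minimum is attained, and by (\ref{id}) every minimizer satisfies
\[
\bM_n(\hb)=\bZ_n+\bR_n(\hb).
\]
The gradients $\nabla\pi_{is}$ are bounded and $r(x)=o(|x-1|)$, so
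\[
\|\bR_n(\hb)\|\leq o_p(1)\sum_i a_i\|\bp_i-\bpi_i(\hb)\|\leq o_p(1)\,e_n(\hb).
\]
If $r(x)=O((x-1)^2)$, the bound is $Ce_n(\hb)^2$ instead. Now apply (\ref{level}) and (\ref{inv}).
\end{proof}

Lemma \ref{L} and Theorem \ref{Th2} hold for any finite list of positive weights $a_i$, covariates $\bx_i$ and random probability vectors $\bp_i$, since their proofs never use that the list has $n$ entries. This yields (\ref{claim}) for every $\phi$, with the original matrices, once clusters are pooled.

\begin{corollary}
\label{C1}Consider a regular design in which the $w_im_i$ are bounded and the covariates take a fixed finite set of values $\boldsymbol{z}_1,\dots,\boldsymbol{z}_J$. Put
\[
A_j=\sum_{i:\,\bx_i=\boldsymbol{z}_j}a_i,\qquad\overline{\bp}_j=\frac1{A_j}\sum_{i:\,\bx_i=\boldsymbol{z}_j}a_i\bp_i,
\]
and suppose that $\liminf_n A_j>0$ for each $j$. For every $\phi\in\Phi$, the minimizer of (\ref{D}) computed from the $J$ triples $(A_j,\boldsymbol{z}_j,\overline{\bp}_j)$ satisfies (\ref{claim}).
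\end{corollary}

\begin{proof}
Pooling changes neither $\bH_n$ nor $\bZ_n$. By independence, $\E\|\overline{\bp}_j-\E\overline{\bp}_j\|^2\leq\max_ia_i/A_j=O(1/n)$, so the pooled list satisfies (\ref{small}). Apply Theorem \ref{Th2} and (\ref{clt}).
\end{proof}

Without pooling, the clusters themselves have to be accurate. In the next statement the bound on $w_im_i$ is compatible with growing clusters, because a common rescaling of the weights does not affect the estimator.

\begin{corollary}
\label{C2}Consider a regular design in which the $w_im_i$ and the $\bx_i$ are bounded, and let $\phi\in\Phi$ have a third derivative at $1$. Suppose that for some numbers $\sigma_n>0$,
\[
\max_i\E\|\bp_i-\bpi_i^0\|^3=O(\sigma_n^3),\qquad\sigma_n^{-2}\bG_n\to\boldsymbol{\Gamma},\qquad n\sigma_n^2\to0 .
\]
Then $\sqrt n\,\sigma_n^{-1}(\hb-\bb_0)\tolaw\mathcal{N}(\boldsymbol{0},\bH^{-1}\boldsymbol{\Gamma}\bH^{-1})$.
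\end{corollary}

\begin{proof}
By Markov's inequality, $\sum_i\|\bp_i-\bpi_i^0\|^2=O_p(n\sigma_n^2)=o_p(1)$. Hence (\ref{small}) holds, and $\varepsilon_n^2=O_p(\sigma_n^2)=o_p(\sigma_n/\sqrt n)$. The third absolute moments of the summands of $\sqrt n\,\sigma_n^{-1}\bZ_n$ add up to $O(n^{-1/2})$, so this vector tends in law to $\mathcal{N}(\boldsymbol{0},\boldsymbol{\Gamma})$ by Lyapunov's theorem. Apply the last assertion of Theorem \ref{Th2}.
\end{proof}

\begin{remark}
Corollary \ref{C2} justifies the covariance approximation $n^{-1}\bH^{-1}\bG_n\bH^{-1}$ of CMP for the whole Cressie-Read family. For multinomial clusters of size $m$ one takes $\sigma_n^2=1/m$, and the rate condition becomes $n/m\to0$.
\end{remark}

\section{Counterexample\label{sec4}}

Take one stratum, a binary response and an intercept only, so that $d=k=1$ and $x_i=1$. Let the clusters be independent and identically distributed, with size $m$ and weight $1/m$. Write $q=e^\beta/(1+e^\beta)$, let $\theta$ be its true value, and assume $\beta_0\neq0$. For fixed $m$ this design is regular, with $\bH=\theta(1-\theta)$.

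For $\lambda>-1$ put $S_s=n^{-1}\sum_ip_{is}^{1+\lambda}$, $s=1,2$. Both sums are positive with probability tending to one, and then
\[
(1+\lambda)\frac{\partial D_{\phi_\lambda}}{\partial q}=\frac{S_2}{(1-q)^{1+\lambda}}-\frac{S_1}{q^{1+\lambda}}
\]
increases from $-\infty$ to $\infty$. The unique minimizer is therefore
\begin{equation}
\widehat\beta_{\phi_\lambda,P}=\frac1{1+\lambda}\log\frac{S_1}{S_2}.\label{closed}
\end{equation}

\paragraph{Clusters of size one.} If $m=1$, then $S_1$ and $S_2$ do not depend on $\lambda$, and
\[
\widehat\beta_{\phi_\lambda,P}=\frac{\widehat\beta_P}{1+\lambda}\toprob\frac{\beta_0}{1+\lambda}.
\]
So (\ref{claim}) fails for every $\lambda>-1$ other than $0$, including the value $\lambda=\frac23$ recommended in CMP.

\paragraph{Clusters of any fixed size.} Let the counts have any overdispersed binomial law with intra-cluster correlation $\rho^2\in[0,1]$. The variance of $p_{i1}$ is then $\gamma\theta(1-\theta)$, with $\gamma=\rho^2+(1-\rho^2)/m>0$. For $\lambda=1$, (\ref{closed}) and the law of large numbers give
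\[
\widehat\beta_{\phi_1,P}\toprob\beta_0+\frac12\log\frac{1+\gamma e^{-\beta_0}}{1+\gamma e^{\beta_0}}\neq\beta_0 .
\]
For instance, take the values $m=21$ and $\rho^2=0.25$ from the simulations of CMP, and $\beta_0=\log3\approx1.10$. The limit is $\frac12\log\frac{69}{13}\approx0.83$. Since $\gamma\geq\rho^2$, larger clusters do not remove the bias when $\rho^2>0$ is fixed.

\paragraph{Growing clusters.} Let the counts be binomial with $m=m_n\to\infty$, and again let $\lambda=1$. Let $\bar p$ be the mean of the $p_{i1}$ and $V_n=n^{-1}\sum_i(p_{i1}-\bar p)^2$. Then $S_1=\bar p^2+V_n$ and $S_2=(1-\bar p)^2+V_n$. The fourth moment of $\sqrt m(p_{i1}-\theta)$ is bounded, so $mV_n\to\theta(1-\theta)$ in probability by Chebyshev's inequality. Therefore
\[
m(\widehat\beta_{\phi_1,P}-\widehat\beta_P)=\frac m2\log\frac{1+V_n/\bar p^2}{1+V_n/(1-\bar p)^2}\toprob-\sinh\beta_0\neq0 .
\]
On the other hand, $\widehat\beta_P$ is the logit of a binomial proportion from $nm$ trials, so $\sqrt{nm}(\widehat\beta_P-\beta_0)$ tends in law to $\mathcal{N}(0,1/(\theta(1-\theta)))$. It follows that $\sqrt{nm}(\widehat\beta_{\phi_1,P}-\beta_0)$ has this limit if and only if $n/m\to0$. The rate condition of Corollary \ref{C2} cannot be weakened in general.

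\section{Concluding remarks\label{sec5}}

As a statement about all regular designs, Theorem 4 of CMP is true exactly for the pseudo maximum likelihood estimator. Any other divergence can be inconsistent, so variance estimators, design effects and Wald-type tests that rely on its consistency need further hypotheses. Corollaries \ref{C1} and \ref{C2} give two settings in which the sandwich formula is correct. They do not cover continuous covariates with clusters of bounded size. In that setting the only result proved here is the one for the Kullback-Leibler divergence.

\begin{thebibliography}{99}

\bibitem{Ba} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem{BGW} Banerjee, A., Guo, X. and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Transactions on Information Theory}, 51, 2664--2669.

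\bibitem{Bin} Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. \emph{International Statistical Review}, 51, 279--292.

\bibitem{Bir} Birch, M. W. (1964). A new proof of the Pearson-Fisher theorem. \emph{Annals of Mathematical Statistics}, 35, 817--824.

\bibitem{CC} Castilla, E. and Chocano, P. J. (2021). A new robust approach for multinomial logistic regression with complex design model. arXiv:2102.03073.

\bibitem{CMPa} Castilla, E., Mart\'{\i}n, N. and Pardo, L. (2016a). Pseudo minimum phi-divergence estimator for multinomial logistic regression with complex sample design. arXiv:1606.01009.

\bibitem{CMPb} Castilla, E., Mart\'{\i}n, N. and Pardo, L. (2016b). A logistic regression analysis approach for sample survey data based on phi-divergence measures. arXiv:1611.02583.

\bibitem{CMPc} Castilla, E., Mart\'{\i}n, N. and Pardo, L. (2018). Minimum phi-divergence estimators for multinomial logistic regression with complex sample design. \emph{AStA Advances in Statistical Analysis}, 102, 381--411.

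\bibitem{FHT} Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. \emph{Annals of Statistics}, 28, 337--407.

\bibitem{HP} Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.

\bibitem{J} Jiao, J., Courtade, T., No, A., Venkat, K. and Weissman, T. (2014). Information measures: the curious case of the binary alphabet. arXiv:1404.6810.

\bibitem{Li} Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22, 1081--1114.

\bibitem{MPV} Morales, D., Pardo, L. and Vajda, I. (1995). Asymptotic divergence of estimates of discrete distributions. \emph{Journal of Statistical Planning and Inference}, 48, 347--369.

\bibitem{PPP} Pardo, J. A., Pardo, M. C. and Pardo, L. (2005). Minimum $\phi$-divergence estimator in logistic regression models. \emph{Statistical Papers}, 47, 91--108.

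\bibitem{S} Sypherd, T., Diaz, M., Cava, J. K., Dasarathy, G., Kairouz, P. and Sankar, L. (2019). A tunable loss function for robust classification: calibration, landscape, and generalization. arXiv:1906.02314.

\end{thebibliography}

\end{document}
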